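# A direct proof of an error bound in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Ha's global error bound for the distance to a sublevel set $[F\preceq_l A]$. Here $F$ is a $K$-upper semicontinuous set-valued map from a complete metric space into a normed space, $A$ is bounded, and $F$ satisfies a descent condition outside the sublevel set. The proof constructs one sequence and works with inclusions between sets. It needs neither scalarization nor a variational principle, and it does not use Ha's assumption that the values of $F$ are compact. For compact values, a closed cone $K$ and a one-point level $A$, we then use standard sum rules to deduce coderivative estimates of global and local error bounds. These hold for closed maps between Asplund spaces and for $K$-convex maps between Banach spaces.

**Key Words:** Error bound, set optimization, sublevel set, set order relation, coderivative.

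**Mathematics subject classifications (MSC 2010):** 49J53, 58C06, 90C29

## 1 Introduction

An error bound estimates the distance from a point to the solution set of an inequality by the amount by which the point violates it. For a lower semicontinuous (l.s.c.) function $f$ on a complete metric space, it has the form
$$\tau d(x;[f\le\alpha])\le [f(x)-\alpha]^+ ,$$
where $\tau>0$ and $[s]^+:=\max\{s,0\}$. Criteria for it are usually derived from Ekeland's variational principle [3], see [1, 2]. Ha [4] carried such criteria over to a set-valued map $F$ whose values are compared by Kuroiwa's relation $\preceq_l$, induced by a convex cone $K$ [8].

*The purpose of this note* is to give a simpler proof of the first main result of that paper, [4, Theorem 3.1]. The original proof replaces $F$ by a real function $g$ built from the Hiriart-Urruty signed distance $\Delta_{-K}$. Using the Lipschitz property and the subadditivity of $\Delta_{-K}$, it shows that $g$ is l.s.c. and inherits the descent condition. Using compactness, it shows that $[g\le0]=[F\preceq_l A]$. It then applies a scalar error bound theorem of Azé [1]. None of these steps is needed here.

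Our *results* are as follows (the notation is explained in Section 2).

1. Let $X$ be complete, $A$ bounded and $F$ $K$-upper semicontinuous. Under Ha's descent condition, we prove from the definitions alone that $[F\preceq_l A]\neq\emptyset$ and
$$d(x;[F\preceq_l A])\le\Big[\sup_{a\in A}\inf_{y\in F(x)}\Delta_{-K}(y-a)\Big]^+\quad\text{for all }x\in X .$$
The values of $F$ need not be compact.

2. When $F$ is $K$-upper semicontinuous and compact-valued, $K$ is closed and $A=\{\bar y\}$, we deduce the coderivative estimates of [4, Theorems 4.4 and 4.7] and local versions of them. As in [4], either the spaces are Asplund and $F$ is closed, or the spaces are Banach and $F$ is $K$-convex. The lower semicompactness and reflexivity assumptions made there are not needed.

Our *method* rests on one observation. A descent step of length $\delta$ enlarges the set $F(x)+K$ by a ball of radius $\delta$. A path of such steps therefore cannot be long unless this set comes to contain $A$. We take nearly longest steps and show that their limit lies in the sublevel set.

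The ingredients have precedents. Choosing a step at least half as long as any available one is the device behind the "long orbit or empty value" principle of Ivanov and Zlateva [7], see also [6]. We carry out this selection in full. Covering an enlargement of one value of a map by another value is the idea of Uderzo's set-covering maps [11, Definition 2.1 and Example 2.5]. There a step is available for every prescribed radius, whereas Ha's condition supplies one step of uncontrolled length. Error bounds for related inclusions are proved in [11, 12] by variational arguments applied to an excess function. Our contribution is to run the selection directly on the sets $F(x)+K$, so that no auxiliary function has to be studied.

Section 2 fixes the notation. Section 3 contains the main theorem and its proof, which relies on no outside result. Section 4 treats the coderivative estimates.

## 2 Preliminaries

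### 2.1 The set order

Throughout, $X$ is a nonempty complete metric space and $Y$ is a real normed space with **open** unit ball $B$. By convexity,
$$sB+tB=(s+t)B\quad\text{for all }s,t\ge0 .$$
The set $K\subset Y$ is a convex cone containing $0$, so $K+K=K$. We use the conventions $\inf\emptyset=d(x;\emptyset)=\infty$.

For nonempty sets $A_1,A_2\subset Y$, the relation $A_1\preceq_l A_2$ means $A_2\subset A_1+K$. The map $F:X\rightrightarrows Y$ has nonempty values. For a nonempty set $A\subset Y$ we write
$$P(x):=F(x)+K,\qquad S:=[F\preceq_l A]=\{x\in X\mid A\subset P(x)\}.$$

The map $F$ is *$K$-upper semicontinuous* ($K$-u.s.c.) if, for each $z\in X$ and each open set $W\supset F(z)$, one has $F(u)\subset W+K$ for all $u$ near $z$. Taking $W=F(z)+\epsilon B$ with $\epsilon>0$ gives
$$P(u)\subset P(z)+\epsilon B\quad\text{for all }u\text{ near }z. \tag{1}$$

The signed distance [5] is $\Delta_{-K}(v):=d(v;-K)-d(v;Y\setminus(-K))$. It equals $d(v;-K)$ outside $-K$ and is nonpositive on $-K$. Hence
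$$[\Delta_{-K}(v)]^+=d(v;-K)\le\|v\|. \tag{2}$$

### 2.2 Subdifferentials and coderivatives

This subsection is used only in Section 4. We write $\hat\partial$, $\partial_M$ and $\partial$ for the Fréchet, Mordukhovich and convex subdifferentials, and $N_M$ for the Mordukhovich normal cone [9]. For any set $\Omega$ and $z\in\Omega$, put
$$N(z;\Omega):=\{z^*\mid\langle z^*,w-z\rangle\le0\text{ for all }w\in\Omega\}.$$
The Mordukhovich coderivative is
$$D_M^*F(x,y)(y^*):=\{x^*\mid(x^*,-y^*)\in N_M((x,y);\operatorname{gr}F)\},$$
and $D^*F$ is defined in the same way with $N$ in place of $N_M$. The map $F$ is *$K$-convex* if $\operatorname{gr}P$ is convex. This holds in particular when $\operatorname{gr}F$ is convex.

We recall three standard rules. For (a) and (b) see [9, Lemma 2.32 and Theorem 2.33], and for (c) see [13, Theorem 2.9.1].

**Proposition 2.1.** *Let $E$ be a Banach space and $f_1:E\to\mathbb R$ be convex and Lipschitz of rank $L$. Let $f_2:E\to\mathbb R\cup\{+\infty\}$ be l.s.c. and finite at $z$.*

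*(a) If $E$ is Asplund and $z$ minimizes $f_1+f_2$, then for each $\epsilon>0$ there are $u\in E$ and $x^*\in\hat\partial f_2(u)$ with $\|u-z\|\le\epsilon$, $|f_2(u)-f_2(z)|\le\epsilon$ and $\|x^*\|\le L+\epsilon$.*

*(b) If $E$ is Asplund, then $\hat\partial(f_1+f_2)(z)\subset\partial f_1(z)+\partial_Mf_2(z)$.*

*(c) If $z$ minimizes $f_1$ on a convex set $\Omega$, then $0\in\partial f_1(z)+N(z;\Omega)$.*

## 3 The global error bound for a sublevel set

The following is [4, Theorem 3.1] without the requirement that $F$ have compact values or that $K$ be closed.

**Theorem 3.1.** *Assume that*

*(i) $K_0\subset K$ and $d(k_0;Y\setminus K)\ge1$ for every $k_0\in K_0$;*

*(ii) $A$ is bounded;*

*(iii) $F$ is $K$-u.s.c.;*

*(iv) each $x\notin S$ admits a point $x'\notin S$, $x'\ne x$, with $F(x')+d(x,x')K_0\preceq_l F(x)$.*

*Then $S=[F\preceq_l A]$ is nonempty and*
$$d(x;S)\le\Big[\sup_{a\in A}\inf_{y\in F(x)}\Delta_{-K}(y-a)\Big]^+\quad\text{for all }x\in X. \tag{3}$$

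*Proof.* Fix $x_0\notin S$; if there is no such point, there is nothing to prove. By (ii) and (2), the right-hand side of (3) at $x_0$ is finite. Let $t$ be any larger number and let $\lambda\in\,]0,1[$. By (2), each $a\in A$ satisfies $d(y-a;-K)<t$ for some $y\in F(x_0)$. Thus
$$A\subset P(x_0)+tB. \tag{4}$$
It suffices to find $z\in S$ with $d(x_0,z)\le t/\lambda$, because we can then let $\lambda\uparrow1$ and let $t$ decrease to the right-hand side of (3).

Call $u$ a *successor* of $x$ if
$$u\notin S\quad\text{and}\quad P(x)+\lambda d(x,u)B\subset P(u).$$
Every point outside $S$ is its own successor. Consider a chain of successors $x_0,x_1,\dots,x_n$, of length $\ell=\sum_{i<n}d(x_i,x_{i+1})$. Applying the defining inclusions in turn gives $P(x_0)+\lambda\ell B\subset P(x_n)$. Since $A\not\subset P(x_n)$, (4) forces $\ell<t/\lambda$.

In particular, the successors of the last point of a chain form a nonempty bounded set. We can therefore choose inductively a successor $x_{n+1}$ of $x_n$ such that
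$$d(x_n,u)\le2d(x_n,x_{n+1})\quad\text{for every successor }u\text{ of }x_n. \tag{5}$$
The sequence $(x_n)$ has total length at most $t/\lambda$, so it converges to a point $z$ with $d(x_0,z)\le t/\lambda$.

Suppose that $z\notin S$. Take $z'\notin S$ as in (iv) and put $\delta:=d(z,z')>0$. Then $F(z)\subset F(z')+\delta K_0+K$. Since (i) says that $K_0+B\subset K$, we get
$$P(z)+\delta B\subset F(z')+\delta(K_0+B)+K\subset P(z').$$
Fix $\epsilon>0$ with $\epsilon+\lambda\delta<\delta$. For all large $n$ we have $\epsilon+\lambda d(x_n,z')\le\delta$ and, by (1), $P(x_n)\subset P(z)+\epsilon B$. Hence
$$P(x_n)+\lambda d(x_n,z')B\subset P(z)+\delta B\subset P(z'),$$
so $z'$ is a successor of $x_n$. Now (5) gives $d(x_n,z')\le2d(x_n,x_{n+1})\to0$, whence $z'=z$, a contradiction. Therefore $z\in S$. $\square$

**Remark 3.2.** Assumption (iii) was used only through (1), and only at points $z\notin S$. Assumption (ii) served only to make the right-hand side of (3) finite.

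## 4 Coderivative estimates for a one-point level

In this section $X$ and $Y$ are Banach spaces, $K$ is closed, $F$ is $K$-u.s.c. with compact values, and $A=\{\bar y\}$. The argument follows the usual pattern of a variational principle and a sum rule [2], with Theorem 3.1 supplying the former. Testing a Fréchet subgradient of a marginal function at each minimizer is also a known device, see [10].

Put
$$\psi(y):=d(y;\bar y-K),\qquad r(x):=\min_{y\in F(x)}\psi(y),\qquad V(x):=\{y\in F(x)\mid\psi(y)=r(x)\}.$$
The function $\psi$ is convex and Lipschitz of rank 1, and $\psi(y+k)\ge\psi(y)$ for $k\in K$. Hence $r(x)=\min_{P(x)}\psi$, and $r$ is l.s.c. by (1). Moreover, $S=\{x\mid r(x)=0\}$, and (2) gives
$$r(x)=\Big[\inf_{y\in F(x)}\Delta_{-K}(y-\bar y)\Big]^+ .$$

If $x\notin S$, then $\psi$ agrees with the convex function $\Delta_{-K}(\cdot-\bar y)$ (see [5]) on the open set $Y\setminus(\bar y-K)$, which contains $F(x)$. For such $x$, the set $V(x)$ is therefore the minimum set of [4], and $\partial\psi(y)=\partial\Delta_{-K}(y-\bar y)$ for $y\in V(x)$.

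We consider two cases, and in each we define a number $\gamma(x)$ for $x\notin S$.

*Asplund case.* The spaces $X$ and $Y$ are Asplund, $\operatorname{gr}F$ is closed, and
$$\gamma(x):=d\Big(0;\bigcap_{y\in V(x)}\ \bigcup_{y^*\in\partial\Delta_{-K}(y-\bar y)}D_M^*F(x,y)(y^*)\Big).$$

*Convex case.* The map $F$ is $K$-convex, the points $y_x\in V(x)$ are chosen arbitrarily, and
$$\gamma(x):=d\Big(0;\bigcup_{y^*\in\partial\Delta_{-K}(y_x-\bar y)}D^*F(x,y_x)(y^*)\Big).$$

For $\tau>0$ we study the inequality
$$\tau d(x;S)\le r(x). \tag{6}$$

**Proposition 4.1.** *(a) In either case, if (6) fails at $x_0$, then for each $\epsilon>0$ there is $u\notin S$ with*
$$\|u-x_0\|\le r(x_0)/\tau+\epsilon,\qquad r(u)\le r(x_0)+\epsilon,\qquad\gamma(u)\le\tau+\epsilon .$$

*(b) In the convex case, if (6) holds at a point $x\notin S$, then $\tau\le\gamma(x)$.*

*Proof.* (a) The closed set
$$Z:=\{u\in X\mid r(u)+\tau\|u-x_0\|\le r(x_0)\}$$
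contains $x_0$ and does not meet $S$. Give $Z$ the metric $\tau\|u-u'\|$ and consider on it the map $u\mapsto\{r(u)\}$, with cone $\mathbb R_+$, $K_0=\{1\}$ and level $\{0\}$. Assumptions (i)–(iii) of Theorem 3.1 hold and the sublevel set is empty, so (iv) fails at some $z\in Z$. That is, no $u\in Z\setminus\{z\}$ satisfies $r(u)+\tau\|u-z\|\le r(z)$. Any $u\in X$ satisfying this inequality lies in $Z$, by the triangle inequality. Hence
$$z\text{ minimizes }r+\tau\|\cdot-z\|\text{ on }X. \tag{7}$$

In the Asplund case we may assume that $\epsilon<r(z)$. By (7) and Proposition 2.1(a), there are $u$ and $x^*\in\hat\partial r(u)$ with
$$\|u-z\|\le\epsilon,\qquad |r(u)-r(z)|\le\epsilon,\qquad \|x^*\|\le\tau+\epsilon.$$
Then $u\notin S$, and the first two required estimates follow from $z\in Z$. Let $y\in V(u)$, and let $\iota$ be the indicator function of $\operatorname{gr}F$. The function $\Phi(x,v):=\psi(v)+\iota(x,v)$ satisfies $\Phi(x,v)\ge r(x)$, with equality at $(u,y)$. So $(x^*,0)\in\hat\partial\Phi(u,y)$. Proposition 2.1(b), applied in the Asplund space $X\times Y$, gives $y^*\in\partial\psi(y)$ with $x^*\in D_M^*F(u,y)(y^*)$. Since $x^*$ does not depend on $y$, we obtain $\gamma(u)\le\tau+\epsilon$.

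In the convex case, (7) shows that $(z,y_z)$ minimizes $(x,v)\mapsto\tau\|x-z\|+\psi(v)$ on the convex set $\operatorname{gr}P$. Proposition 2.1(c) gives $x^*$ and $y^*\in\partial\psi(y_z)$ with $\|x^*\|\le\tau$ and
$$(x^*,-y^*)\in N((z,y_z);\operatorname{gr}P)\subset N((z,y_z);\operatorname{gr}F).$$
Thus $\gamma(z)\le\tau$, and we take $u=z$.

(b) By (6), $S\neq\emptyset$. Let $y^*\in\partial\psi(y_x)$ and $x^*\in D^*F(x,y_x)(y^*)$. For $u\in S$ and $v\in V(u)$ we have
$$\langle x^*,u-x\rangle\le\langle y^*,v-y_x\rangle\le\psi(v)-\psi(y_x)=-r(x).$$
Hence $0<r(x)\le\|x^*\|\,d(x;S)$. Together with (6), this gives $\tau\le\|x^*\|$. $\square$

### 4.1 Global error bounds

Let $\sigma(F)$ be the supremum of the numbers $\tau>0$ for which (6) holds on all of $X$, with $\sigma(F)=0$ if there are none. The next theorem contains [4, Theorems 4.4 and 4.7].

**Theorem 4.2.** *Under the assumptions of this section, $\sigma(F)\ge\inf_{x\notin S}\gamma(x)$ in the Asplund case, and $\sigma(F)=\inf_{x\notin S}\gamma(x)$ in the convex case.*

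*Proof.* If $0<\tau<\inf_{x\notin S}\gamma(x)$, then Proposition 4.1(a) with small $\epsilon$ shows that (6) cannot fail at any point. In the convex case, Proposition 4.1(b) gives the reverse inequality. $\square$

### 4.2 Local error bounds

Let $\bar y\in F(\bar x)$, so that $\bar x\in S$. Define $\operatorname{Er}F(\bar x,\bar y)$ in the same way as $\sigma(F)$, but with (6) required only near $\bar x$. Put
$$\bar\gamma:=\sup_{\delta>0}\ \inf\{\gamma(x)\mid\|x-\bar x\|<\delta,\ 0<r(x)<\delta\}.$$

**Theorem 4.3.** *Under the assumptions of this section, $\operatorname{Er}F(\bar x,\bar y)\ge\bar\gamma$ in the Asplund case, and $\operatorname{Er}F(\bar x,\bar y)=\bar\gamma$ in the convex case.*

*Proof.* Let $0<\tau<\bar\gamma$ and suppose that (6) fails at points $x_n\to\bar x$. Then $r(x_n)<\tau\|x_n-\bar x\|\to0$. Proposition 4.1(a) with $\epsilon=1/n$ yields points $u_n\notin S$ with $u_n\to\bar x$, $r(u_n)\to0$ and $\gamma(u_n)\le\tau+1/n$. This contradicts $\tau<\bar\gamma$. In the convex case, Proposition 4.1(b) again gives the reverse inequality. $\square$

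**Remark 4.4.** Theorem 4.3 contains [4, Theorem 4.15(a)]. It also contains the equivalence (15) of [4, Theorem 4.18], provided the lower limit there is taken over $x\notin S$. This restriction is necessary. For $F(x)=\{[x]^+\}$ on $\mathbb R$, with $K=\mathbb R_+$ and $\bar x=\bar y=0$, one has $\operatorname{Er}F(0,0)=1$, although $0\in D^*F(x,0)(1)$ for all $x<0$. The pointwise conditions (13) and (14) of [4] are not treated here.
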